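# The Worst-Case Input Settling Time of Smooth, Positive-Slope, Non-Affine Consensus Protocols on Weighted Digraphs Is exp(Θ(n/log n))

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how late a control input can be large under the consensus protocol $\dot x=-Lh(x)$ of Liu and Chen. We consider strongly connected weighted digraphs with $n$ agents, whose incoming weights sum to at most one at each agent. The initial values lie in $[0,1]$, and $h$ is $C^1$ with positive derivative. For affine $h$, all inputs fall below a fixed tolerance in a time independent of the network. We prove that for every non-affine $h$ and every sufficiently small fixed tolerance, the worst-case time is $\exp(\Theta(n/\log n))$. The lower bound is attained on a directed ring with geometrically graded weights. The upper bound holds however small the weights are. Two examples illustrate the results.

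## 1 Introduction

A consensus protocol steers agents toward a common value by feeding back their disagreement with their neighbors. Liu and Chen [1] studied the protocol
$$\dot x_i=u_i=\sum_j a_{ij}\big(h(x_j)-h(x_i)\big),\qquad i=1,\dots,n. \tag{1}$$
They showed that a strictly increasing $h$ gives consensus on every strongly connected digraph, whereas earlier nonlinear results such as [2] required undirected links. Their Remark 3 suggests that a nonlinear $h$ of slope at least $\alpha$ outperforms the linear protocol of gain $\alpha$, and is therefore better suited to large networks.

The linear protocol has one guarantee that does not deteriorate with the size of the network: for bounded weighted degrees and bounded initial values, every input is $O(t^{-1/2})$. It is natural to ask how much of this guarantee can be added to the theorem of [1]. Earlier work does not seem to answer this question. The quadratic lower bound of Olshevsky and Tsitsiklis [3] concerns global agreement and is proved by linearization. The estimate of Cominetti, Soto and Vaisman [4] would need nonexpansiveness in the maximum norm, which (1) lacks. The pointwise estimates of [5, 6] are one-sided and concern power nonlinearities. Closest to our question are travelling shocks in uniform chains [7, 8], which keep some input large for a time proportional to $n$.

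In this paper we find the worst-case order, up to constants in the exponent. Suppose that the incoming weights sum to at most one, that $x(0)\in[0,1]^n$, and that $h$ is $C^1$ with $h'>0$. The last time at which an input can exceed a small fixed tolerance is as follows.

| Protocol | Topology | Worst-case time |
|---|---|---|
| affine | directed | $O(1)$ |
| non-affine | undirected | $O(n)$ |
| non-affine | directed | $\exp(\Theta(n/\log n))$ |

The first two rows are elementary, and the third is our result. For the lower bound, we show that a block of $m$ agents can halve the duration of a front while losing only $e^{-cm}$ of its height. With $m$ of order $\log n$, the front survives $n/m$ such blocks. This resembles focusing in the porous medium equation [9]. For the upper bound, we show that no digraph does essentially better. The main step is an anti-concentration estimate for a Markov chain with controlled speed. Related estimates for controlled walks on the line appear in [10], and the iteration over scales follows the pattern of Krylov and Safonov [11].

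Section 2 formulates the settling problem. Section 3 develops the tools and proves both bounds. Section 4 gives two examples, and Section 5 concludes.

## 2 Settling problem on graphs

**Definition 1.** (Normalized Digraph) A weighted digraph on $\{1,\dots,n\}$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. Agent $i$ listens to agent $j$ when $a_{ij}>0$. The Laplacian is $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. The digraph is *normalized* if $\sum_ja_{ij}\le1$ for all $i$.

Normalization only fixes the unit of time.

**Definition 2.** (Admissible Protocol) A function $h\in C^1[0,1]$ is *admissible* if $h(0)=0$ and $h'>0$ on $[0,1]$. We then fix an integer $\kappa\ge2$ with $1/\kappa\le h'\le\kappa$.

From now on $h$ is admissible, the digraph is normalized, and $x(0)\in[0,1]^n$. This cube is invariant under (1). We write $y_i=h(x_i)$. Directly from (1),
$$|u_i|\le\kappa,\qquad |\dot u_i|\le2\kappa^2. \tag{2}$$
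Positive constants $c,C$ depend only on $h$ and may change from line to line.

**Definition 3.** (Input Settling Time) Let $\mathcal T_h(n,\varepsilon)$ be the supremum of the times $t$ at which $\max_i|u_i(t)|>\varepsilon$, taken over all strongly connected normalized digraphs with $n$ nodes and all $x(0)\in[0,1]^n$.

**Lemma 1.** (Standard estimates) *If $h(x)=\alpha x$, then $|u_i(t)|\le\sqrt{\alpha/t}$. If $h$ is admissible and $a_{ij}=a_{ji}$ for all $i,j$, then $|u_i(t)|\le\sqrt{\kappa n/t}$.*

**Proof.** In the first case, $I-L$ is stochastic and $x(t)=\sum_k\pi_k(\alpha t)(I-L)^kx(0)$, where $\pi_k(s)=e^{-s}s^k/k!$. The claim follows from
$$\sum_k|\pi_k'(s)|=\sum_k\pi_k(s)\,|k/s-1|\le s^{-1/2}.$$

In the second case, $V=\sum_i\int_0^{x_i}h$ lies in $[0,\kappa n]$ and satisfies $\dot V=-y^\top Ly$. Also $\frac{d}{dt}y^\top Ly=-2\sum_ih'(x_i)u_i^2\le0$. Hence
$$u_i^2\le\sum_ja_{ij}(y_j-y_i)^2\le y^\top Ly\le\kappa n/t.\qquad\blacksquare$$

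## 3 Settling Analysis

### *A. Two properties of the nonlinear protocol*

The first property is a uniform version of the classical chord condition for shocks. Note that the reflection $x\mapsto1-x$ replaces $h$ by $h(1)-h(1-\cdot)$ and only changes the signs of the inputs.

**Lemma 2.** *Let $h$ be non-affine. After a reflection if necessary, there are $0\le a<b\le1$, $\gamma\in(0,1]$ and $\delta_0\in(0,(b-a)/4]$ with the following property. For $a'\in[a,a+\delta_0]$ and $b'\in[b-\delta_0,b]$, the function*
$$f(z)=\frac{h(a'+z(b'-a'))-h(a')}{h(b')-h(a')}$$
*satisfies*
$$f(z)\le F(z):=z-\gamma z(1-z),\qquad 0\le z\le1. \tag{3}$$

**Proof.** Choose $v$ strictly between $\min h'$ and $\max h'$. Then $g(x)=h(x)-vx$ is not monotone. After a reflection, there are $r_1<r_2<r_3$ with $g(r_2)<\min\{g(r_1),g(r_3)\}$. By Sard's theorem, $g$ has a regular value $g_0$ strictly between these two numbers. Let $(a,b)$ be the component of $\{g<g_0\}$ containing $r_2$. Then $h$ lies strictly below its chord on $(a,b)$, the chord has slope $v$, and $h'(a)<v<h'(b)$.

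Since $h$ is $C^1$, the expression
$$\frac{z-f(z)}{z(1-z)}=\frac{1-f(z)}{1-z}-\frac{f(z)}z$$
extends continuously in $(a',b',z)$ to $z\in[0,1]$. It is positive for all such $z$ when $(a',b')=(a,b)$. Compactness gives (3). ∎

The second property is a representation by a random walk. Let $X_s$ be the Markov chain that jumps from $i$ to $j$ at rate $a_{ij}$. Put $D_i(t)=h'(x_i(t))$ for $t\ge0$, and $D_i(t)=D_i(0)$ for $t<0$. Define a backward clock by
$$\frac{d}{ds}\Theta_s(t)=-\frac1{D_{X_s}(\Theta_s(t))},\qquad\Theta_0(t)=t.$$
Between jumps this equation is separable, so its solution is unique. Each $\Theta_s$ is an increasing bijection of $\mathbb R$, and
$$t-\kappa s\le\Theta_s(t)\le t-s/\kappa. \tag{4}$$
The process $(X_s,\Theta_s(t))$ has generator $-L-D^{-1}\partial_t$. This operator annihilates $y$, because $\dot y_i=-D_i(Ly)_i$. Thus $y_{X_s}(\Theta_s(t))$ is a martingale for $s\le t/\kappa$, and
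$$y_i(t)=\mathbb E_i\,y_{X_s}(\Theta_s(t)),\qquad0\le s\le t/\kappa. \tag{5}$$

### *B. Return times and Lyapunov functions*

The next lemma says that, on all but a few time scales, the walk soon reaches a node to which it is likely to return.

**Lemma 3.** *Let $m\ge2$ be an integer. For all integers $k\ge0$ with at most $12n/m$ exceptions, there is a set of nodes $R_k$ such that:*

1. *from every node, $X$ reaches $R_k$ by time $m2^k$ with probability at least $1/2$;*
2. *from every $v\in R_k$, $X$ is at $v$ at some time in $[2^k,m2^k]$ with probability at least $1/3$.*

**Proof.** Let $G_v(t)=\int_0^t\mathbb P_v(X_s=v)\,ds$. By the strong Markov property, the expected time spent at $v$ during $[0,t]$ is at most $G_v(t)$ from any starting node. Hence $G_v(2t)\le2G_v(t)$. So $\phi_v(k)=2^{-k}G_v(2^k)$ is nonincreasing in $k$ and lies in $[0,1]$. Define
$$R_k=\{v:G_v(m2^k)>\tfrac32G_v(2^k)\}.$$

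Let $v\in R_k$, and let $r$ be the probability in item 2. Then $G_v(m2^k)\le G_v(2^k)+rG_v(m2^k)$, so $r\ge1/3$.

If $v\notin R_k$, then $\phi_v(k+1)\le\frac34\phi_v(k)$, that is, $\phi_v(k)\le4(\phi_v(k)-\phi_v(k+1))$. Telescoping gives
$$\sum_{k\ge0}\ \sum_{v\notin R_k}\phi_v(k)\le4n.$$
The inner sum therefore exceeds $m/3$ for at most $12n/m$ values of $k$. For any other $k$, the expected time spent outside $R_k$ during $[0,m2^k]$ is at most
$$\sum_{v\notin R_k}G_v(m2^k)\le\tfrac32\cdot2^k\cdot\tfrac m3=\tfrac12m2^k.$$
Markov's inequality gives item 1. ∎

For $T>0$, let $S$ be an exponential time of mean $T$, independent of $X$. Fix a node $o$ and put $\rho_j=\mathbb P_o(X_S=j)$. Then $\rho^\top(I+TL)=e_o^\top$, so
$$-\rho^\top L=(\rho-e_o)^\top/T. \tag{6}$$
We use $\rho$ in place of the left eigenvector in the Lyapunov function of [1], together with Kruzhkov's convex entropies [12].

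**Lemma 4.** *Let $0<\delta<1$, let $J\subset[0,\infty)$ be a compact interval, and put $B=1+2\kappa|J|/T$. One can cut $J$ at no more than $512Bn^3\delta^{-5}$ points so that, on each piece, every $x_j$ with $\rho_j\ge\delta/n$ has oscillation less than $\delta$.*

**Proof.** Write $V_\varphi(t)=\sum_i\rho_i\varphi(x_i(t))$. Let $\varphi$ be smooth and convex with $|\varphi'|\le1$, and put $\Psi(x)=\int_0^x\varphi'h'$. Convexity gives
$$\varphi'(x_i)\big(h(x_j)-h(x_i)\big)\le\Psi(x_j)-\Psi(x_i).$$
By (6), $\dot V_\varphi\le-\rho^\top L\Psi(x)\le\kappa/T$. The range of $V_\varphi$ has length at most one, so its total variation on $J$ is at most $B$. By approximation, the same holds for $\varphi(x)=(x-r)_+$, for every $r$.

Let $N=\lceil3n/\delta^2\rceil$. For $l=1,\dots,N$, let $\varphi_l$ be the symmetric tent of height one supported on $[(l-1)/N,l/N]$. It is a combination of three functions $(x-r)_+$ with coefficients $2N,-4N,2N$. So the total variations of the $V_{\varphi_l}$ on $J$ sum to at most $8N^2B$. Cut $J$ whenever this accumulated variation has increased by $\delta/(4n)$. The number of cuts is at most $32N^2Bn/\delta\le512Bn^3\delta^{-5}$.

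Suppose that $\rho_j\ge\delta/n$ and that $x_j$ oscillates by at least $\delta$ on one piece. Then $x_j$ visits the peaks of at least $\lfloor\delta N\rfloor\ge2n/\delta$ tents. Since $\sum_lV_{\varphi_l}\le1$, one of these tents has $V_{\varphi_l}\le\delta/(2n)$ at the start of the piece. When $x_j$ is at its peak, $V_{\varphi_l}\ge\delta/n$. This contradicts the choice of the cuts. ∎

### *C. Main results*

**Theorem 1.** *Let $h$ be admissible and non-affine. There are $c,\varepsilon_0>0$ such that, for every sufficiently large $n$, some normalized weighted directed ring with $n$ nodes and some $x(0)\in[0,1]^n$ satisfy*
$$\max_i|u_i(0)|\le e^{-cn/\log n},\qquad |u_n(t)|>\varepsilon_0\ \text{ for some }t\ge e^{cn/\log n}.$$

**Theorem 2.** *Let $h$ be admissible. There are $C,n_0$, depending only on $\kappa$, such that on every normalized digraph with $n\ge n_0$ nodes, and for every $x(0)\in[0,1]^n$,*
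$$\max_i|u_i(t)|\le e^{-n^{1/3}}\qquad\text{for all }t\ge e^{Cn/\log n}.$$

Consequently, for admissible non-affine $h$, large $n$ and $e^{-n^{1/3}}\le\varepsilon\le\varepsilon_0$,
$$e^{cn/\log n}\le\mathcal T_h(n,\varepsilon)\le e^{Cn/\log n}.$$

To prepare for Theorem 1, fix $a,b,\gamma,\delta_0$ from Lemma 2. A *front* is a nondecreasing function $x:\mathbb R\to[a,b]$ that is constant near $-\infty$. It has *type* $(W,\delta)$ if
$$x(t_0)\le a+\delta\quad\text{and}\quad x(t_0+W)\ge b-\delta\quad\text{for some }t_0.$$
Let a front $x_0$ drive the block
$$\dot x_j=h(x_{j-1})-h(x_j),\qquad j=1,\dots,m, \tag{7}$$
with all agents initially at rest at $x_0(-\infty)$. By scalar comparison, each map $x_0\mapsto x_j$ preserves order. Comparison with constants and with time shifts shows that each $x_j$ is a front. In particular, $x_j\le x_{j-1}$ for $j\ge2$.

**Proposition 1.** *Put $\eta=\gamma/(8\kappa)$. There are $c_1,C_1>0$ with the following property. If $m\ge1/\delta_0$, $0\le\delta\le1/m$, and $x_0$ has type $(\eta m,\delta)$, then $x_m$ has type $(w,\delta+C_1e^{-c_1w})$ for every $w>0$.*

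**Proof.** Write $W=\eta m$ and translate time so that $t_0=0$.

*Step 1: exact end values.* Suppose first that $x_0=a'$ for $t\le0$ and $x_0=b'$ for $t\ge W$, with $a',b'$ as in Lemma 2. Set
$$v=\frac{h(b')-h(a')}{b'-a'},\qquad s=vt,\qquad z_j=\frac{x_j-a'}{b'-a'},\qquad U_j(s)=\int_{-\infty}^sf(z_j).$$
Then $z_j\in[0,1]$ and $dz_j/ds=f(z_{j-1})-f(z_j)$. Integrating and using (3), we get
$$z_j=U_{j-1}-U_j,\qquad U_j'\le F(U_{j-1}-U_j),\qquad j\ge1. \tag{8}$$
For $s\ge vW$ we have $U_0(s)=s-s_*$, with a constant $s_*\in[0,vW]$. Put $\zeta_j=s-s_*-j$. Since $U_0\ge\zeta_0$, $U_j\ge U_{j-1}-1$ and $U_j\ge0$, we have $U_j\ge(\zeta_j)_+$.

For an upper bound we use a barrier of Hopf–Cole form [13]. Let $\theta=\gamma/2$ and $p=F(1/2)\in[1/4,1/2]$, and define
$$\psi_j=p(s-s_*)-\frac j2+2vW,\qquad \bar U_j=\frac1\theta\log\big(1+e^{\theta\zeta_j}+e^{\theta\psi_j}\big).$$
Let $Z$ take the values $0,1,\frac12$ with probabilities proportional to the three terms in the logarithm. Then
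$$\bar U_j'=\mathbb EF(Z)=F(\mathbb EZ)+\gamma\operatorname{Var}Z.$$
Moreover, $\bar U_{j-1}-\bar U_j=\theta^{-1}\log\mathbb Ee^{\theta Z}$. This number lies in $[0,1]$. It is at most $\mathbb EZ+\theta\operatorname{Var}Z$, because $e^r\le1+r+r^2$ for $|r|\le1$. As $0\le F'\le2$ on $[0,1]$, it follows that
$$\bar U_j'\ge F(\bar U_{j-1}-\bar U_j). \tag{9}$$

We have $U_0\le\bar U_0$. Indeed, $U_0=0$ for $s\le0$, $U_0=\zeta_0$ for $s\ge vW$, and $U_0\le vW\le\psi_0$ in between. Suppose that $U_{j-1}\le\bar U_{j-1}$. By (8) and (9), $U_j-\bar U_j$ is nonincreasing wherever it is positive. It is negative for $s\le0$, so $U_j\le\bar U_j$ everywhere. By induction, $U_m\le\bar U_m$.

The choice of $\eta$ gives $\psi_m=p\zeta_m-\gamma m/4+2vW\le p\zeta_m$. Therefore
$$0\le U_m-(\zeta_m)_+\le\frac2\theta e^{-\theta|\zeta_m|/4}.$$
Since $f(z_m)$ is nondecreasing,
$$U_m(s)-U_m(s-1)\le f(z_m(s))\le U_m(s+1)-U_m(s).$$
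Use the right inequality when $\zeta_m\le-1$ and the left one when $\zeta_m\ge1$, and recall that $f'\ge\kappa^{-2}$. After enlarging $C$ to cover the remaining times, we obtain for all $t$
$$b'-Ce^{-c(t-t_*)}\le x_m(t)\le a'+Ce^{c(t-t_*)}, \tag{10}$$
where
$$t_*=\frac{s_*+m}v=\frac{m(b'-a')+\int_0^W\big(h(b')-h(x_0)\big)\,dt}{h(b')-h(a')}. \tag{11}$$

*Step 2: general fronts.* Define
$$x_0^+(t)=\begin{cases}\max\{x_0(t),a+\delta\},&t<W,\\ b,&t\ge W,\end{cases}\qquad x_0^-(t)=\begin{cases}a,&t\le0,\\ \min\{x_0(t),b-\delta\},&t>0.\end{cases}$$
Then $x_0^-\le x_0\le x_0^+$, so $x_m^-\le x_m\le x_m^+$. Step 1 applies to $x_0^+$ with end values $(a+\delta,b)$ and to $x_0^-$ with end values $(a,b-\delta)$. Both fronts are within $\delta$ of $x_0$ on $(0,W)$. Hence (11) gives $|t_*^+-t_*^-|\le C\delta m\le C$. By (10),
$$x_m(t_*^+-w/2)\le a+\delta+Ce^{-cw/2},\qquad x_m(t_*^++w/2)\ge b-\delta-Ce^{-cw/2}.\qquad\blacksquare$$

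The old error $\delta$ appears in Proposition 1 with coefficient exactly one. Errors from successive blocks will therefore only add.

**Proof of Theorem 1.** Let $m=\lceil M\log n\rceil$, with $M$ so large that $C_1e^{-c_1\eta m/2}\le n^{-2}$ for large $n$. Let $K=\lfloor(n-1)/m\rfloor$, which has order $n/\log n$.

Agent $i$ listens only to agent $i-1$ modulo $n$. The first $n-Km$ agents start at $b$ and have incoming weight $\omega$. The others start at $a$ and form $K$ consecutive blocks of $m$ agents. In order, the incoming weights in these blocks are
$$2^{-(K-1)},\ 2^{-(K-2)},\ \dots,\ \tfrac12,\ 1.$$

First take $\omega=0$. The first block is then driven by a step from $a$ to $b$ at time zero, which has type $(2^{K-1}\eta m,0)$. A block of weight $2^{-k}$ is system (7) slowed down by the factor $2^k$. By Proposition 1 with $w=\eta m/2$, it turns
$$\text{type }(2^k\eta m,\delta)\quad\text{into}\quad\text{type }(2^{k-1}\eta m,\delta+n^{-2}).$$
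The accumulated error never exceeds $1/n\le1/m$. So the last block is driven by a front of type $(\eta m,1/n)$.

Choose $w_0>0$ with $C_1e^{-c_1w_0}\le(b-a)/8$. For large $n$, one more application of Proposition 1 shows that $x_n$ has type $(w_0,(b-a)/4)$. By the mean value theorem, there is a time $t$ with
$$x_n(t)\ge a+\frac{b-a}4,\qquad u_n(t)\ge\frac{b-a}{2w_0}.$$
The value $x_n$ never exceeds that of the first agent of the first block, whose speed is at most $2^{1-K}\kappa(b-a)$. Hence $t\ge2^{K-1}/(4\kappa)$.

Put $\varepsilon_0=(b-a)/(4w_0)$. By continuous dependence on $\omega$, we still have $u_n(t)>\varepsilon_0$ for some $\omega\in(0,2^{-K}]$. The ring is now strongly connected, and all initial inputs have absolute value at most $2^{1-K}\kappa$. ∎

For Theorem 2, we show that the clocks started in a unit interval are unlikely to straddle any prescribed time when the walk stops.

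**Proposition 2.** *For large $n$ there is $T\in[1,e^{Cn/\log n}]$, depending only on $n$ and $\kappa$, such that*
$$\mathbb P_i\big(\tau\in\Theta_S(I)\big)\le e^{-\sqrt n}$$
*for every node $i$, every $\tau\in\mathbb R$ and every interval $I$ of length one. Here $S$ is exponential of mean $T$ and independent of $X$.*

**Proof.** Set
$$\Lambda=3\kappa^2,\qquad m=\Big\lfloor\frac{\log n}{4\Lambda\log3}\Big\rfloor,\qquad K=\Big\lceil\frac{24n}m\Big\rceil,\qquad T=4^K,\qquad q=\frac{3^{-\Lambda m}}e.$$
Then $q\ge n^{-1/4}/e$. For large $n$, we also have $m\ge2$ and $(\Lambda+1)m2^K\le T$.

Fix $\tau$. The formula $\mu_i(I)=\mathbb P_i(\tau\in\Theta_S(I))$ defines a probability measure, namely the law of $\Theta_S^{-1}(\tau)$. Let $Q(\ell)$ be the supremum of $\mu_i(I)$ over all nodes $i$ and all intervals of length at most $\ell$. For a bounded stopping time $\sigma$ of $X$, the strong Markov property and the lack of memory of $S$ give
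$$\mu_i(I)=\mathbb P_i\big(\tau\in\Theta_S(I),\,S\le\sigma\big)+\mathbb E_i\big[e^{-\sigma/T}\mu_{X_\sigma}(\Theta_\sigma(I))\big]. \tag{12}$$

Let $k<K$ be non-exceptional in Lemma 3, and put $\ell=m2^k$. We claim that
$$Q(\ell)\le\frac\ell T+\Big(1-\frac q4\Big)Q(4\kappa^3\ell). \tag{13}$$

First start the walk at $v\in R_k$. Apply item 2 of Lemma 3 a total of $\Lambda m$ times. With probability at least $3^{-\Lambda m}$, the walk is at $v$ at $\Lambda m$ further times, with successive gaps in $[2^k,\ell]$. One of these times lies in $[\Lambda\ell,(\Lambda+1)\ell]$. Let $\sigma$ be the first time in this interval at which $X=v$, or its right endpoint if there is none. Then $\mathbb P_v(X_\sigma=v)\ge3^{-\Lambda m}$.

For any $t$, consider the disjoint intervals
$$I_1=[t,t+2\kappa\ell],\qquad I_2=[t+3\kappa\ell,t+4\kappa^3\ell].$$
By (4), $\Theta_\sigma$ sends the left endpoint of $I_2$ to at most $t$. It sends the right endpoint to at least $t+(\kappa^3-\kappa)\ell\ge t+2\kappa\ell$. Thus $\Theta_\sigma(I_2)\supset I_1$, and (12) gives $\mu_v(I_2)\ge q\mu_v(I_1)$. Both intervals lie in $[t,t+4\kappa^3\ell]$, so
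$$\mu_v(I_1)\le\frac{Q(4\kappa^3\ell)}{1+q}. \tag{14}$$

Now start at any node $i$, and let $|I|\le\ell$. This time let $\sigma$ be the minimum of $\ell$ and the hitting time of $R_k$. By (4), $|\Theta_\sigma(I)|\le2\kappa\ell$. By Lemma 3, $X_\sigma\in R_k$ with probability at least $1/2$. Equations (12) and (14) give
$$\mu_i(I)\le\frac\ell T+\Big(\frac12+\frac1{2(1+q)}\Big)Q(4\kappa^3\ell),$$
which implies (13).

At least $12n/m$ of the integers $0,\dots,K-1$ are non-exceptional. Among them we can select at least $cn/\log n$ whose successive differences are at least $\log_2(4\kappa^3)$. Iterate (13) along these integers, using that $Q$ is nondecreasing and at most one. For large $n$, this gives
$$Q(1)\le\frac{m2^K}T+\exp\Big(-\frac{cqn}{4\log n}\Big)\le e^{-\sqrt n}.\qquad\blacksquare$$

**Proof of Theorem 2.** Take $T$ from Proposition 2 and put $\delta=\exp(-3n^{1/3})$. Fix a node $o$ and a time $t\ge\kappa T/\delta$. Apply Lemma 4 to $J=[t-\kappa T/\delta,t+1]$. It gives at most $Cn^3\delta^{-6}$ cut points.

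For the walk started at $o$, consider three events:

- $S>T/\delta$, which has probability at most $\delta$;
- $\rho_{X_S}<\delta/n$, which has probability at most $\delta$;
- $\Theta_S([t,t+1])$ contains a cut point. By Proposition 2, this has probability at most $Cn^3\delta^{-6}e^{-\sqrt n}$, which is at most $\delta$ for large $n$.

Let $t'\in[t,t+1]$. Outside these events, $\Theta_S(t)$ and $\Theta_S(t')$ lie in the same piece of $J$, so the two values of $y_{X_S}$ differ by at most $\kappa\delta$. Any two values of $y$ differ by at most $\kappa$. Applying (5) at the independent time $\min\{S,T/\delta\}$, we get
$$|y_o(t')-y_o(t)|\le4\kappa\delta,\qquad\text{and hence}\qquad|x_o(t')-x_o(t)|\le4\kappa^2\delta.$$
Take $t'=t+\sqrt\delta$. Taylor's formula and (2) give
$$|u_o(t)|\le5\kappa^2\sqrt\delta\le e^{-n^{1/3}}$$
for large $n$. Finally, $\kappa T/\delta\le e^{Cn/\log n}$. All constants here and in Proposition 2 depend only on $\kappa$. ∎

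**Remark 1.** Theorem 1 is specific to the form of (1). Consider instead the relative-state protocol $u_i=\sum_ja_{ij}\phi(x_j-x_i)$ of [2], with $\phi$ nondecreasing, $\kappa$-Lipschitz and zero at zero. The map $N(x)=x+u(x)/\kappa$ preserves order, fixes constant vectors and commutes with adding constants. It is therefore a nonexpansive self-map of $[0,1]^n$ in the maximum norm.

For a nonexpansive self-map of a convex set of diameter one, [4] shows that the iteration $x^{k+1}=(1-\lambda)x^k+\lambda N(x^k)$ satisfies
$$\|N(x^k)-x^k\|\le\big(\pi k\lambda(1-\lambda)\big)^{-1/2}.$$
Taking $\lambda=\kappa t/k$ and $k\to\infty$ gives $|u_i(t)|\le\sqrt{\kappa/(\pi t)}$ on every normalized digraph.

**Remark 2.** Our theorems concern inputs, that is, local disagreement. They do not say that global agreement is slower under a nonlinear protocol. The time to global agreement has no bound in terms of $n$ alone, since weights may be arbitrarily small, whereas Theorem 2 is uniform in the weights. The ring of Theorem 1 uses very small weights, and we do not determine the worst case for unweighted digraphs.

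## 4 Examples

Both examples are analytical.

**Example 1.** Let $h(x)=2x+\sin x$, as in the first example of [1]. On $[0,1]$ it is admissible and non-affine, with $h'\ge2$. Take the ring, initial state and time $t\ge e^{cn/\log n}$ from Theorem 1. Agent $n$ listens to agent $n-1$ with weight one.

Case 1. Under $h$, we have $h'\le3$, so $|x_{n-1}(t)-x_n(t)|>\varepsilon_0/3$.

Case 2. Under the linear protocol $2x$, whose slope is smaller, Lemma 1 gives $|x_{n-1}(t)-x_n(t)|\le(2t)^{-1/2}$.

Thus the advantage suggested in Remark 3 of [1] does not extend to local disagreement. In Case 1 all inputs are also almost zero at time zero, so small inputs at one instant do not certify small inputs later.

**Example 2.** Let $h(x)=e^x-1$. The uniform chain (7) has the explicit travelling solution
$$x_j(t)=\log\frac{1+2E_j}{1+E_j},\qquad E_j=2^{-j}e^t,$$
of the kind found by Newell [7]. Indeed, both sides of (7) equal $E_j/((1+E_j)(1+2E_j))$. Agent $j$ has input $1/6$ at time $j\log2$, so a uniform chain of $n$ agents delays a large input by a time of order $n$. For the same $h$, the graded weights of Theorem 1 raise the delay to $e^{cn/\log n}$.

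## 5 Conclusions

We have determined how far the convergence theorem of [1] can be strengthened to a bound on the inputs that is uniform in the weights. For every non-affine $C^1$ protocol with positive derivative, on normalized digraphs with initial values in $[0,1]$, the worst-case time to settle below a small fixed tolerance is $\exp(\Theta(n/\log n))$. A weighted directed ring attains this order. Both nonlinearity and directed links are needed, since the time is $O(1)$ for affine protocols and $O(n)$ on undirected graphs.
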